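# Failure Probability and Second-Order Decoding Threshold of Products of Long Binary Codes with Distance 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afanassiev and Davydov proposed products of quasi-perfect codes with distance 4 for computer memory. We find how far any decoder of such a product can go on the binary symmetric channel with error probability $p$. The component is an arbitrary $[n,n-r,4]$ code with $n\ge\alpha2^r$, where $\alpha>0$ is fixed and $n\to\infty$. Optimal decoding breaks down at $np=1+(\kappa+o(1))\ln\ln n/\ln n$. The constant $\kappa$ is the same for all these codes and is expressed through Bessel functions; numerically, $\kappa\approx5.28$. Below the transition window we obtain the least failure probability up to a factor $1+o(1)$. As an application, we compare Panchenko and Hamming components and give a finite lower bound for $[72,64,4]$ components.

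## I. Introduction

The weight spectrum of a product code is much harder to find than that of its component. For this reason the performance of optimal decoding is usually only estimated. The spectrum is known at small weights [2], and El-Khamy and Garello [3] combine these values with an ensemble average to estimate maximum-likelihood performance. Iterative decoders have been analysed by viewing the errors as a random bipartite graph [4], [5], [6]. Products of random codes of fixed rate on the erasure channel are treated in [7].

Our motivation is the memory scheme of Afanassiev and Davydov [1]. They take a product of two Panchenko codes, detect the erroneous rows or columns, and correct them as erasures. Such a decoder handles at most $r\approx\log_2n$ erroneous rows or columns. We ask what the best decoder achieves, with no restriction on its complexity.

For components with $n\ge\alpha2^r$, it corrects $n+(\kappa+o(1))\,n\ln\ln n/\ln n$ random errors, and no more. The leading term is the familiar point at which the error graph acquires a giant component. Our results are the second term, with its constant, and the exact asymptotics of the failure probability below the transition window. In particular, the failure probability stays $O(n^{-2})$ even after a giant component has appeared. The main tool is a count of sparse codewords of very large weight, valid for each individual component code.

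## II. Products of codes with distance 4

Let $C$ be a binary linear $[n,n-r,4]$ code with parity check columns $h_1,\dots,h_n$. We fix $\alpha>0$ and assume $n\ge\alpha2^r$. This covers extended Hamming codes, Panchenko codes, and all long quasi-perfect codes described in [1], [8]. Implied constants may depend on $\alpha$.

Let $\mu_s$ be the number of pairs $i<j$ with $h_i+h_j=s$. The number of weight 4 words of $C$ is
$$A_4=\frac13\sum_s\binom{\mu_s}2=\Theta(n^3),\tag{1}$$
by $\mu_s\le n/2$ and the Cauchy–Schwarz inequality.

**Definition 1.** The *product code* consists of the $n\times n$ matrices whose rows and columns all lie in $C$. A uniformly chosen codeword is stored, and its bits are flipped independently with probability $p\le1/2$. We denote by $P(C,p)$ the least probability, over all decoders, of not recovering this codeword.

The minimum is attained by minimum distance decoding. Put
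$$c=np,\qquad \lambda=\frac{\ln\ln n}{\ln n},\qquad \psi(u)=1-\frac{1-e^{-u}}u,\quad\psi(0)=0.$$
Let $J_i$ be the Bessel functions and $j_1$ the first positive zero of $J_1$. Define $\kappa=2\inf\sqrt{z^2+\sigma^2}$, the infimum being over $0<z\le j_1$ and real $\sigma$ with
$$z\int_0^1e^{\sigma u}J_1(zu)\frac{du}u=\sigma+\sqrt{z^2+\sigma^2},\qquad(\sigma-1)J_1(z)>zJ_0(z).\tag{2}$$
We prove that $2\ln2\le\kappa\le6$. Numerical evaluation gives $z\approx2.13$, $\sigma\approx1.56$, $\kappa\approx5.28$. These decimals are not used in the proofs.

**Theorem 2.** *Fix $\alpha>0$ and $0<\eta<\kappa$. As $n\to\infty$, the following hold uniformly over $[n,n-r,4]$ codes with $n\ge\alpha2^r$ and over the stated ranges of $p$.*

*(i) If $0<np\le1+(\kappa-\eta)\lambda$, then*
$$P(C,p)=(1+o(1))\Big(6045A_4^2p^8+16A_4p^7\sum_s\mu_s\psi(8p\mu_s)\Big).\tag{3}$$

*(ii) If $1+(\kappa+\eta)\lambda\le np\le n/2$, then $P(C,p)\to1$.*

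Since $0\le\psi(u)\le u/2$, the bracket in (3) lies between $6045A_4^2p^8$ and $(6429+o(1))A_4^2p^8$.

We identify a binary matrix with the bipartite graph whose vertices are its rows and columns and whose edges are its ones. Row $i$ and column $i$ have *label* $h_i$. A matrix is a codeword exactly when the labels of the neighbours of each vertex sum to zero. We omit isolated vertices of codewords. Thus a nonzero codeword has minimum degree at least 4, and its connected components are codewords.

## III. Number of sparse codewords

The first lemma says that a dependent row in a sparse matrix costs more than a factor $v^2$. It is essential that the exponent exceeds 2. Describing most points through a small random subset is an idea used by Green [9] to count sets with small sumset.

**Lemma 3.** *Let $\delta=1/30$ and $m,b\le v$. Consider binary $m\times b$ matrices of rank $m-j$, with all row weights 4 and column weights at most 4, whose row space has minimum distance 4. Their number is at most $v^{4m-(2+\delta)j+o(v)}$, uniformly as $v\to\infty$.*

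*Proof.* Let $W$ be the row space. Call the columns *points*, and call the supports of weight 4 words of $W$ *quadruples*. Two quadruples share at most two points. So a point lies in at most $v^2$ quadruples and a pair in at most $v/2$. Put $T=v^{1-\delta}$.

**(i) Lists.** A point is *rich* if it lies in at least $v^{1+\delta}$ quadruples, and *poor* otherwise. It is *heavy* if it lies in at least $v^{1+7\delta}$. A quadruple with no heavy point is *light*. The list $\mathcal L(y)$ consists of all quadruples through $y$ if $y$ is rich, and of the light ones through $y$ if $y$ is poor.

A pair is *popular* if it lies in at least $v^{1-2\delta}$ light quadruples. Divide the pairs of non-heavy points into congruence classes modulo $W$. Two pairs in one class are disjoint and form a light quadruple. There are at most $v^{2+7\delta}$ light quadruples, so the popular pairs fall into $O(v^{11\delta})$ classes. Fix a representative pair in each of these classes.

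Let $B$ be the set of poor points lying in a popular pair. Let $S$ be the set of points $y\notin B$ with $|\mathcal L(y)|\ge T$. It includes all rich points. For $y\in S$, every other point lies in at most $v^{-\delta}|\mathcal L(y)|$ members of $\mathcal L(y)$. Let $\ell(y)$ be $|\mathcal L(y)|$ rounded up to a power of 2.

Select points independently with probability $\pi=1/\ln v$. For $y\in S$, count the members of $\mathcal L(y)$ whose other three points are selected. The mean is $\pi^3|\mathcal L(y)|$ and the variance is at most $3v^{-\delta}|\mathcal L(y)|^2$. So the count is below half its mean with probability at most $12v^{-\delta}\pi^{-6}$.

Add to the selected set the points for which this happens, and all representative pairs. For some outcome we get a set $Z$ of $O(v/\ln v)$ points. Remove $Z$ from $S$ and $B$. Now each $y\in S$ lies in at least $\pi^3\ell(y)/4$ quadruples whose other points are in $Z$.

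**(ii) Cost of a row when $W$ is known.** Put $g(y)=(\ell(y)/T)^{1/4}$ on $S$, $g=v^{2\delta}$ on $B$, $g=v^2$ on $Z$, and $g=1$ elsewhere. Then $g\ge1$.

We claim that each row $Q$ belongs to a list of size at most $T\prod_{y\in Q}g(y)$. This list is either $\mathcal L(y)$ or the full list of quadruples through $y$, for some $y\in Q$. The claim is clear if $Q$ meets $Z$. Otherwise there are two cases.

- $Q$ contains a point of $B$, or both a poor and a heavy point. Then the product of $g$ is at least $v^{2\delta}$. The full list of a poor point has size less than $Tv^{2\delta}$.
- In the remaining case, $Q$ is light or has only rich points. So $Q\in\mathcal L(y)$ for all four of its points. If one of them is outside $S$, its list has size less than $T$. If not, the smallest of the four sizes is at most their geometric mean.

**(iii) Encoding.** Record $Z$, $S$, $B$, the representatives and the numbers $\ell(y)$. Record also the subsets of points and rows used below, and the type and size of the list used for each row, rounding sizes up to powers of 2. These data have $v^{o(v)}$ possible values. Then describe the matrix in four steps.

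1. For each $y\in S$, name a quadruple through $y$ with its other points in $Z$. There are at most $v^3$ possibilities for each.
2. Each $y\in B$ lies in a popular pair, which forms a quadruple with the representative of its class. The restrictions of these words to $B$ have weight at most 2 and cover $B$. So $t\ge|B|/2$ of these restrictions are independent. Name the corresponding $t$ words, with $O(v^{1+11\delta})$ possibilities for each.
3. The words of step 1 vanish on $B$ and are distinct unit vectors on $S$. Hence the $s=|S|+t$ named words are independent. Extend them to a basis of $W$ by $m-j-s$ rows of the matrix, with at most $v^4$ possibilities for each.
4. Now $W$, and hence every list, is known. Give each of the other $j+s$ rows by a point and a position in its list. Each point is in at most four rows, so there are at most $(2vT)^{j+s}\prod_yg(y)^4$ possibilities in total.

Because of the choices in step 1, every matrix has at least $v^{-o(v)}\prod_{y\in S}\ell(y)$ descriptions. Divide the number of descriptions by this quantity. Each $y\in S$ contributes
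$$\frac{v^3}{\ell(y)}\cdot v^{-4}\cdot vT\cdot\frac{\ell(y)}T=1.$$
Each word of step 2, charged with the factors $g^4$ of at most two points of $B$, contributes
$$O(v^{1+11\delta})\cdot v^{-4}\cdot vT\cdot v^{16\delta}=O(v^{26\delta-1})\le1.$$
The points of $Z$ contribute $v^{o(v)}$ in total. What remains is $v^{4m}(T/v^3)^j=v^{4m-(2+\delta)j}$. ∎

Let $N=N(a,b,w,k)$ count the connected codewords with $a$ nonzero rows, $b$ nonzero columns, weight $w$ and rank $(a+b-k)/2$. Put $v=a+b$ and $x=w/2-v\ge0$.

**Theorem 4.** *If $N>0$, then*
$$v-k+x\ge v/4,\qquad N\le(2v)^wn^k.\tag{4}$$
*If also $x\le2\lambda v$, then*
$$N\le v^{\,v-k-k/60+o(v)}\,n^k\qquad\text{for }v\ge n^{1/20},\tag{5}$$
$$N\le2^{O(v)}\,v^{\,v+2x}\,(n/v)^k\qquad\text{for }v\ge n^{1/2}.\tag{6}$$

*Proof.* Let $\rho=(v-k)/2$ be the rank. Any $\rho$ rows have total weight at most $w-4(a-\rho)$, and a basis of rows covers all nonzero columns. So $b\le w-4a+4\rho$. Adding the transposed inequality gives the first part of (4).

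A codeword is an $a\times b$ matrix $M$ together with labels of its rows and columns, and it arises in $a!\,b!$ ways. Given $M$, the linear equations on the labels leave $(a-\rho)+(b-\rho)=k$ of them free. Hence
$$N\le\#\{M\}\cdot n^k/(a!\,b!).\tag{7}$$
As $w\ge2v$, we have $\#\{M\}\le\binom{v^2}w\le(2v)^w$. This proves (4).

For (5), note that $w-4a$ and $w-4b$ are nonnegative with sum $4x$. Remove the rows of weight above 4 and the rows meeting a column of weight above 4. They contain $O(x)$ ones and can be specified in $v^{o(v)}$ ways. Lemma 3 applies to the rest, with $m=v/2+O(x)$ and $j\ge k/2-O(x)$. So $\#\{M\}\le v^{2v-k-k/60+o(v)}$, and (7) gives (5).

For (6), fix a rooted spanning tree of the codeword. Put $s=\lfloor\log_2v\rfloor$. Since $v\le2n\le2^r$, we have $s\le r$. Colour the vertices by the images of their labels under a random linear surjection $\mathbb F_2^r\to\mathbb F_2^s$. The *class* of a vertex consists of the vertices on the same side with the same colour. Its expected size is at most 3. So for some map, the sum over non-root vertices of the size of the parent's class is at most $3v$.

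Record this map and the sizes of all classes. Number the vertices by side and colour, and record the root and the degrees in the tree. These data have $2^{O(v)}$ values. Record the edges outside the tree, in at most $\binom{v^2}{w-v+1}\le2^{O(v)}v^{v+2x}$ ways.

The tree can now be recovered leaf by leaf. Take the first non-root vertex with exactly one unknown edge. This edge goes to its parent, whose colour is the sum of the colours of the known neighbours. It remains to give the position of the parent in its class. These positions are positive integers with sum at most $3v$, so together they have at most $2^{3v}$ values.

Finally, each of the $k$ free labels has a known colour, which leaves at most $2^{r-s}\le2n/(\alpha v)$ choices for it. This proves (6). ∎

## IV. Dense parts of the error pattern

For a graph $G$, let $e(U)$ be the number of edges inside a vertex set $U$, possibly empty. For $t\ge0$ put
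$$\Phi_t(G)=\max_U\big(e(U)-(1+t)|U|\big).$$
Deleting a vertex of degree at most 1 does not change $\Phi_t$.

The *kernel* $K$ of $G$ is obtained by discarding cycle components and replacing each maximal path whose inner vertices have degree 2 by one edge. A path with $i$ inner vertices gets weight $\omega=(1-ti)^+$. Let $\Lambda(K)$ be the maximum, over vertex sets $U$ of $K$, of the total weight inside $U$ minus $|U|$. Taking only part of a path never helps, so
$$|\Phi_t(G)-\Lambda(K)|\le t|V(K)|.\tag{8}$$

We use the following known result. Here $[y]_0^1$ is the point of $[0,1]$ nearest to $y$, and indexed variables are independent copies.

**Theorem 5** (Anantharam and Salez [10, Theorems 1 and 2]). *Let graphs $G$ of bounded degree converge locally to the Galton–Watson tree in which the root has $D$ children and each other vertex has $D'$ children, where $\Pr(D'=i-1)=i\Pr(D=i)/\mathbb ED$. Then $\Phi_t(G)/|V(G)|$ tends to the maximum of*
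$$\tfrac12\,\mathbb ED\,\Pr(\xi_1+\xi_2>1)-(1+t)\Pr(\xi_1+\dots+\xi_D>1+t)\tag{9}$$
*over the laws satisfying $\xi\overset d=[\xi_1+\dots+\xi_{D'}-t]_0^1$.*

Fix $\theta>0$ and let $L$ be exponential with mean 1. Let $\mathbb T_\theta$ be the 3-regular tree with independent edge weights $(1-\theta L)^+$. We say that random weighted multigraphs $K$ *converge to* $\mathbb T_\theta$ if two conditions hold.

- For each radius, the expected counting measure of weighted balls, divided by $\mathbb E|V(K)|$, converges weakly to the law of the ball of $\mathbb T_\theta$.
- Vertices of degree other than 3 have expected total degree $o(\mathbb E|V(K)|)$.

**Lemma 6.** *If $K$ converges to $\mathbb T_\theta$, then $\mathbb E\Lambda(K)/\mathbb E|V(K)|$ tends to a number $\varphi(\theta)\ge0$ depending only on $\theta$. Moreover, $\sup\{\theta:\varphi(\theta)>0\}=2/\kappa$ and $2\ln2\le\kappa\le6$.*

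*Proof.* **(i) Existence.** Delete vertices of degree above 3, and round the weights down to multiples of $1/I$ for a large integer $I$. The normalized error is $O(1/I)+o(1)$. By passing to level sets, $\Lambda$ is the maximum on $[0,1]^V$ of the concave function
$$\sum_{uu'}\omega_{uu'}\min(y_u,y_{u'})-\sum_uy_u.\tag{10}$$
Run $I$ steps of projected subgradient ascent from $0$, with step $I^{-1/2}$, splitting ties equally. The diameter of the cube and the norms of subgradients are $O(\sqrt{|V|})$. By the standard bound, the average iterate is optimal within $O(|V|/\sqrt I)$.

Its value is a sum over vertices of a bounded function of the ball of radius $I+2$. So its normalized expectation has a limit depending only on $I$ and $\theta$. Now let $I\to\infty$.

**(ii) Lower bound.** Consider the equation
$$\xi\overset d=\big(\min(1,\xi_1+\xi_2)-\theta L\big)^+,\tag{11}$$
a truncated form of the Derrida–Retaux recursion [11]. For a solution put
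$$P_2=\Pr(\xi_1+\xi_2>1),\qquad P_3=\Pr(\xi_1\xi_2\xi_3>0,\ \xi_1+\xi_2+\xi_3>1),$$
and $F=\frac12P_3-\frac32\theta P_2$. We show that $\varphi(\theta)\ge F$.

By Kolmogorov's extension theorem, the directed edges of $\mathbb T_\theta$ carry an invariant family of messages obeying (11). The message from $u$ to $u'$ is computed from the other two messages entering $u$ and from $L_{uu'}$. Messages entering a finite subtree are independent copies of $\xi$, independent also of the lengths inside it.

Call a vertex *active* if its incoming messages sum to more than 1. Call $uu'$ active if $\zeta+\zeta'-\theta L_{uu'}>1$. Here $\zeta,\zeta'$ are the sums of the other two messages entering $u,u'$, truncated at 1.

An edge at $u$ is active exactly when $u$ is active and the message entering along this edge is positive. An active vertex has two or three such edges. So half the expected number of active edges at $u$, minus the probability that $u$ is active, equals $P_3/2$. The size-biased law of $L$ is that of $L_1+L_2$, whence $\mathbb E[L;\text{ edge active}]=P_2$.

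Thus the indicator of active vertices gives (10) a value of at least $F$ per vertex. Replace it by its conditional expectation given the weights. By concavity the value does not decrease. Approximate the result in $L^1$ by a continuous function of a finite ball, and use this function on $K$. This gives $\varphi(\theta)\ge F$.

**(iii) Upper bound.** Apply Theorem 5 to the pairing model with $D\in\{2,3\}$, $\Pr(D'=2)=h$ and $t=\theta h$. Then $\pi_3=\Pr(D=3)\sim2h/3$ as $h\to0$. By the fixed point equation,
$$\mathbb ED\,\Pr(\xi_1+\xi_2>1)=\mathbb E\big[\#\{i\le D:\xi_i>0\};\ \xi_1+\dots+\xi_D>1+t\big].$$
So (9) equals
$$\tfrac12\pi_3\Pr(\xi_1\xi_2\xi_3>0,\ \xi_1+\xi_2+\xi_3>1+t)-t\Pr(\xi_1+\dots+\xi_D>1+t).$$

Iterating the equation up to the first vertex with two children gives $\xi\overset d=([\xi_1+\xi_2-t]_0^1-tH)^+$. Here $H$ is geometric and $hH\to L$ in law. Along a subsequence the maximizing laws therefore converge to a solution of (11). The variable inside the positive part in (11) has no atoms, so (9) divided by $\pi_3$ tends to the value $F$ of this solution.

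If the graphs grow fast enough as $h\to0$, their kernels converge to $\mathbb T_\theta$. By (8) and (i), $\varphi(\theta)$ equals this $F$. Hence $\varphi(\theta)$ is the maximum of $F$ over all solutions of (11).

**(iv) Solution of (11).** A solution has an atom $1-q$ at zero and a bounded density $f$ on $(0,1)$. The variable $\min(1,\xi_1+\xi_2)$ has density $2(1-q)f+f*f$ on $(0,1)$ and an atom $P_2$ at 1. So (11) is equivalent to
$$\theta f'=(2q-1)f-f*f,\qquad\theta f(1)=P_2.\tag{12}$$
We have $\int_0^1f=q$ and $\int_0^1f*f=q^2-P_2$. Integrating the equation turns the boundary condition into $\theta f(0)=q(1-q)$.

This Volterra problem has a unique solution. The case $q=0$ gives $F=0$, and $q=1$ is impossible. For $0<q<1$, the Laplace transform gives
$$f(u)=\frac{\theta z}2\,e^{\sigma u}\,\frac{J_1(zu)}u,\qquad\sigma=\frac{2q-1}\theta,\quad z=\frac{2\sqrt{q(1-q)}}\theta.$$
Here $\sqrt{z^2+\sigma^2}=1/\theta$, and every pair $(z,\sigma)$ with $z>0$ arises from some $(q,\theta)$. The condition $f\ge0$ means $z\le j_1$. The condition $\int_0^1f=q$ is the equality in (2).

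Convolving (12) with $f$ and integrating, we get
$$P_3=q^3-\int_0^1f*f*f=\theta^2\big(2\sigma f(1)-f'(1)\big).$$
So $2F=\theta^2\big((2\sigma-3)f(1)-f'(1)\big)$. This has the sign of
$$(\sigma-3)J_1(z)+zJ_2(z)=(\sigma-1)J_1(z)-zJ_0(z).$$
Therefore the supremum in the lemma is $2/\kappa$.

Taking $U=V(K)$ gives $\varphi(\theta)\ge\frac32(1-\theta)-1$, so $\kappa\le6$. By (11), $q\le2q\Pr(\theta L<1)$. Thus $q>0$ forces $1/\theta\ge\ln2$, and $\kappa\ge2\ln2$. ∎

Let $E$ be the error pattern, a random bipartite graph with $n+n$ vertices. We say that an event holds *with overwhelming probability* if it fails with probability smaller than every power of $1/n$. By the Bernstein form of the bounded differences inequality, for $p=O(1/n)$, a function of $E$ that changes by $O(1)$ when an edge is added is within $n^{2/3}$ of its mean with overwhelming probability.

The next lemma uses a local, bipartite version of the description of the young giant component in [12].

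**Lemma 7.** *Let $c=1+\varepsilon$, where $1/\ln n\le\varepsilon\to0$, and fix $\theta>0$. With overwhelming probability,*
$$\Phi_{\theta\varepsilon}(E)=\big(\tfrac83\varphi(\theta)+o(1)\big)\varepsilon^3n,\qquad\Phi_0(E)\le5\varepsilon^3n.$$

*Proof.* It suffices to treat expectations. Perform $R=\lceil\varepsilon^{-1}\ln^2(1/\varepsilon)\rceil$ rounds of deleting all vertices of degree at most 1. Let $K$ be the kernel of what remains, with $t=\theta\varepsilon$.

A ball of radius $2R$ in $E$ has expected size $n^{o(1)}$. Exploring it up to $n^{1/4}$ vertices couples it with the Poisson$(c)$ Galton–Watson tree, with error probability $O(n^{-1/5})$.

This tree survives with probability $y\sim2\varepsilon$. It is finite but reaches depth $R-1$ with probability at most $(c(1-y))^{R-1}$, which is smaller than every power of $\varepsilon$. Within distance $O(1/\varepsilon)$ of the root there are $O(1/\varepsilon)$ vertices on average. So there, except with probability $O(\varepsilon^{10})$, the undeleted vertices are exactly those on doubly infinite paths. By Cauchy–Schwarz, the exceptions contribute $o(\varepsilon^3)$ to the expected degree of the root.

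The number of children with infinitely many descendants is Poisson$(cy)$. At the root it equals 3 with probability $(\frac43+o(1))\varepsilon^3$, and larger values contribute $O(\varepsilon^4)$ to its mean. Conditioned on being positive, it equals 2 with probability $(1+o(1))\varepsilon$ and exceeds 2 with probability $O(\varepsilon^2)$.

Hence the path lengths between branchings, multiplied by $\varepsilon$, converge to independent copies of $L$. So $K$ converges to $\mathbb T_\theta$, and it has on average $(\frac83+o(1))\varepsilon^3n$ vertices and $(4+o(1))\varepsilon^3n$ edges. Apply (8) and Lemma 6, and note that $\Phi_0$ is at most the number of edges of $K$. ∎

**Corollary 8.** *Let $c\le1+(\kappa-\eta)\lambda$. There is $\beta=\beta(\eta)\in(0,1)$ such that, for every fixed $\gamma_0>0$, the following holds with overwhelming probability. If a set of $v\ge n^{1/20}$ vertices spans at least $v+x$ edges of $E$, where $x\ge0$, then*
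$$x\le(2-\beta)\lambda v,\qquad x\le5\kappa^3\lambda^3n,\qquad v\le\gamma_0n.\tag{13}$$

*Proof.* By monotonicity take $c=1+\varepsilon$ with $\varepsilon=(\kappa-\eta)\lambda$. The second inequality follows from Lemma 7.

Each tree component met by the set contributes at most $-1$ to its number of edges minus vertices. So the set meets at most $\Phi_0(E)=o(n)$ tree components. For a large constant $I$, all but $\gamma_0n/2$ vertices lie in tree components of size at most $I$, by the coupling above and concentration. This gives the third inequality.

Choose $2/\kappa<\theta<\theta'$ with $\theta'(\kappa-\eta)=2-\beta$ and $0<\beta<1$. Then $\varphi(\theta)=0$. If the first inequality fails, then $(\theta'-\theta)\varepsilon v\le\Phi_{\theta\varepsilon}(E)$, so $v=o(\varepsilon^2n)$.

Put $x_0=\lceil\theta'\varepsilon v\rceil$. Inside the set take a minimal subgraph with at least $x_0$ more edges than vertices. It consists of $j\le2x_0$ vertices of degree at least 3, joined by $j+x_0$ paths of total length at most $2v$. A path of length $l$ with given ends has expected count at most $c^l/n$.

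Choosing the $j$ vertices, the multiset of pairs of ends, and the lengths, we bound the expected number of such subgraphs by
$$\binom{2n}j\,O(x_0)^{j+x_0}\binom{2v}{j+x_0}\frac{c^{2v}}{n^{j+x_0}}\le O\Big(\frac{v^3}{x_0^2n}\Big)^{x_0}=O\Big(\frac v{\varepsilon^2n}\Big)^{x_0}\le2^{-x_0}.$$
Here we used $c^{2v}\le\exp(2x_0/\theta')$. Since $x_0\ge n^{1/25}$, summing over $v$ and $j$ completes the proof. ∎

## V. On correction of error patterns of high weight

A nonzero codeword is a *rival* if at least half of its ones are errors. A *block* is a codeword of weight 16, that is, a product of two weight 4 words. There are $A_4^2$ blocks. Every other nonzero codeword has at least 9 vertices.

**Lemma 9.** *In the range of Theorem 2(i), the probability that some connected rival is not a block is $o(c^8n^{-2})=o(A_4^2p^8)$.*

*Proof.* We use the notation of Theorem 4. Since $c\le2$ and $w\ge16$, the expected number of connected rivals with given parameters is at most $c^8Y$, where
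$$Y=N\,3^w\,n^{-v-x}.$$

**(i) Let $9\le v\le n^{1/20}$.** Put $\tau=v-k+x$, a multiple of $1/2$. By (4) we have $\tau\ge5/2$, $w\le10\tau$ and $Y\le(6v)^{10\tau}n^{-\tau}$. Each $\tau$ occurs for $O(\tau^4)$ parameter choices. If $\tau<5$, then $v<20$ and $Y=O(n^{-5/2})$. Otherwise $Y\le(6^{10}n^{-1/2})^\tau$. So the sum of these $Y$ is $O(n^{-5/2})$.

**(ii) Let $v>n^{1/20}$.** The vertices of a rival span at least $v+x$ edges of $E$, so we may assume (13). The excluded event has probability $o(c^8n^{-2})$. For $c\ge1/n$ this follows from Corollary 8. For $c<1/n$, even the probability of at least $m=\lceil n^{1/20}\rceil$ errors is at most $(nc)^8/m!$.

There are polynomially many parameter choices, so it suffices to prove $Y\le2^{-v}$. Put $\gamma=v/n\le\gamma_0$. By (5),
$$Y\le\gamma^{\,v-k}\,v^{-k/60+o(v)}.$$
This suffices if $k\ge\beta v/8$. It also suffices if $v<n^{1/2}$, because $v-k\ge v/5$ by (4).

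In the remaining case, (6) gives
$$Y\le\big(C_0\,\gamma^{1-\beta/8}\,n^{x/v}\big)^v,$$
where $C_0$ depends only on $\alpha$.

- If $\gamma\le(\ln n)^{-2+\beta/2}$, we use $n^{x/v}\le(\ln n)^{2-\beta}$. The bracket is at most $C_0(\ln n)^{-\beta/4}$.
- Otherwise the second inequality of (13) gives $n^{x/v}=1+o(1)$. The bracket is at most $1/2$ when $\gamma_0$ is small enough. ∎

*Proof of Theorem 2(i).* Use minimum distance decoding with uniform tie breaking.

A *strip* is the product of any two positions with the support of a weight 4 word, in either order. A *core* consists of 7 of the 8 cells of a strip. A *half* consists of 8 cells of a block.

Of the $12870$ halves of a block, 12 are strips. Another $12\cdot8\cdot8=768$ contain exactly one core each. We call the remaining $12090$ halves *regular*. A half that is not a strip meets at least three rows and three columns, so it determines its block.

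Consider a core whose two positions have labels with sum $s$. Its strip lies in $\mu_s-1$ blocks, which are disjoint outside the strip. Let $J$ count those with an error outside the strip. Then $J$ is binomial with parameters $\mu_s-1$ and $1-(1-p)^8$. Its law is within $O(p)$ of Poisson$(8p\mu_s)$ in total variation, so
$$\mathbb E\frac J{J+1}=\psi(8p\mu_s)+O(p).$$

An *obstacle* is a regular half contained in $E$, with value $1/2$, or a core contained in $E$ with $J\ge1$, with value $J/(J+1)$. Let $\Sigma$ be the sum of the values of all obstacles. Then
$$\mathbb E\Sigma=6045A_4^2p^8+16A_4p^7\sum_s\mu_s\psi(8p\mu_s)+O(n^5p^8).$$
It remains to show that $P(C,p)=\mathbb E\Sigma+o(A_4^2p^8)$.

For the upper bound, exclude the event of Lemma 9. Exclude also the events that some block has 9 or more errors and that some strip has 8 errors, which have probability $O(n^6p^9+n^5p^8)$. Now $E$ has minimum weight in its coset, and every rival is a vertex-disjoint union of blocks with exactly 8 errors each.

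With no obstacle, decoding succeeds. With one obstacle, the coset has exactly 2 or $J+1$ patterns of minimum weight, and the failure probability is $\Sigma$. With two or more obstacles, $\Sigma\ge1$. This proves the upper bound.

For the lower bound, note that for every $E$ the failure probability is at least the value of each obstacle. So it is at least $\Sigma$ minus the number of pairs of obstacles. A pair of obstacles gives two distinct halves in $E$ which are not strips and whose intersection is not a core. These halves determine the pair.

Fix the first half. Suppose the intersection has $i\le7$ cells and meets $a$ rows and $b$ columns, where $a\le b$ by symmetry. It lies in $O(n^d)$ blocks, where $d=(3-a)^++(3-b)^+$. We have $d+i\le7$ in all cases:

- if $a=0$, then $d+i=6$;
- if $a=1$, then $i=b\le4$ and $d+i\le6$;
- if $a=b=2$, then $d+i\le6$;
- if $a=2<b$, then $d=1$ and $i\le6$, as the intersection is not a core;
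- if $a\ge3$, then $d=0$.

So, given that the first half lies in $E$, the expected number of second halves is a bounded sum of terms $O(n^dp^{8-i})=O(1/n)$. The expected number of pairs of obstacles is therefore $O(A_4^2p^8/n)$. ∎

*Proof of Theorem 2(ii).* A decoder can add noise itself, so $P(C,p)$ is nondecreasing in $p$. Hence take $c=1+\varepsilon$ with $\varepsilon=(\kappa+\eta)\lambda$. By Lemma 6 there is $\theta$ with $\varphi(\theta)>0$ and $\theta\varepsilon=(2+\beta)\lambda$, where $\beta>0$. By Lemma 7, with probability $1-o(1)$ some set $U$ of $v$ vertices spans exactly $v+x$ errors, where
$$x\ge\theta\varepsilon v+\varphi(\theta)\varepsilon^3n.\tag{14}$$

Fix one minimum weight leader in each coset. The resulting optimal decoder succeeds exactly when $E$ is a leader.

Fix $U$ and all errors not inside $U$. Two patterns inside $U$ with the same $v$ row and column syndromes differ by a codeword. So at most $2^{rv}$ of them complete $E$ to a leader. For given $v$ and $x$, the probability that $E$ is a leader and has such a set $U$ is thus at most
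$$\binom{2n}v2^{rv}p^{v+x}\le\Big(\frac{C_1n}v\Big)^vp^x\le\big(C_1\varepsilon^{-2}p^{\theta\varepsilon}\big)^v\exp(\varepsilon^2n)\,p^{\varphi(\theta)\varepsilon^3n}.$$
Here $C_1$ depends only on $\alpha$, and we used (14) and $(\varepsilon^2n/v)^v\le\exp(\varepsilon^2n)$.

For large $n$ we have $\varepsilon^{-2}\le\ln^2n$ and $p^{\theta\varepsilon}\le(\ln n)^{-2-\beta/2}$, so the first factor is at most 1. Since $\varepsilon\ln n\to\infty$, the rest is at most $\exp(-\varepsilon^2n)$. Summing over the $O(n^3)$ pairs $(v,x)$ shows that the probability of success tends to zero. ∎

## VI. Application to memory

By Theorem 2, the choice among long components does not affect the first two terms of the threshold. It does affect the failure probability below it.

The Panchenko code $\Pi_r$ has length $n=5\cdot2^{r-4}$. Its columns are the pairs $(b,s_i)$, where $b\in\mathbb F_2^{r-4}$ and $s_1,\dots,s_5\in\mathbb F_2^4$ are the unit vectors and their sum. So $\mu_s=n/2$ for $n/5-1$ values of $s$, and $\mu_s=n/5$ for $2n$ values. Hence $A_4\sim13n^3/600$.

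For a shortened extended Hamming code with the same $n$ and $r$, at most $2^{r-1}$ of the $\mu_s$ are nonzero. By (1), it has $A_4\ge(5/192-o(1))n^3$. Since $\frac{6429}{6045}\big(\frac{13/600}{5/192}\big)^2<0.74$, we obtain the following.

**Corollary 10.** *In the range of Theorem 2(i),*
$$P(\Pi_r,p)\sim\frac1{n^2}\Big[6045\Big(\frac{13}{600}\Big)^2c^8+\frac{13}{375}\,c^7\big(\psi(4c)+4\psi(8c/5)\big)\Big].$$
*For large $r$ this is less than $0.74\,P(C,p)$ for every shortened extended Hamming code $C$ of the same length and redundancy.*

The first term of (3) also gives a bound for finite lengths.

**Corollary 11.** *For every binary linear code of length $n$ and distance 4,*
$$P(C,p)\ge6045A_4^2\,p^8(1-p)^{n^2-8}.$$
*In particular, $P(C,5\cdot10^{-4})>5\cdot10^{-17}$ for every $[72,64,4]$ code.*

*Proof.* The $12090A_4^2$ regular halves are distinct patterns. Complementation inside the block splits them into pairs lying in the same coset. At most one member of a pair is a coset leader.

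For a $[72,64,4]$ code, the $2556$ sums of pairs of columns avoid zero and the 72 columns, so they take at most 183 values. By (1), $A_4\ge(2556^2/183-2556)/6>5524$. Substitution gives the stated bound. ∎

Table II of [1] lists failure probabilities between $1.029\cdot10^{-18}$ and $5.1\cdot10^{-18}$ at $p=5\cdot10^{-4}$, for decoding of up to 4, 5 and 6 erasures. By Corollary 11, no decoder attains these values if every unrecovered stored word is counted as a failure.
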